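# A Rate-Optimal Multi-Level Simulation Optimization Approach for Quantile Functions with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail quantiles of a simulated loss are expensive to estimate, while lower quantiles are cheap and often have a similar shape. Wang, Ng and Haskell (2019) built an optimization algorithm on this observation. Their main theorem asserts almost sure convergence, without a rate, when the noise covariance is known and every design point is heavily replicated. In this work, we determine the simulation budget that the multi-level problem requires. We propose an algorithm that knows neither the noise levels nor the coefficients linking the quantile functions. It converges almost surely for every continuous objective, provided the quantiles are unique. For smooth discrepancies between levels and regular noise, its budget is minimax optimal up to a constant factor. Under mild interior conditions, it is also optimal on each individual simulator up to an iterated logarithm. The bounds show that each discrepancy is paid for at the noise level of its own quantile, so the saving over single-level methods can be a power of the inverse tail probability.

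## 1 Introduction

Decision makers who worry about rare large losses often rank designs by a high quantile, or Value-at-Risk. Let $L(x)$ be the loss of design $x\in\mathcal X=[0,1]^d$, and let $v_u(x)=\inf\{y:\mathbb P(L(x)\le y)\ge u\}$. A simulation run at $x$ returns an independent draw of $L(x)$. Given levels $0<\alpha_1<\dots<\alpha_m<1$, we seek the value and a solution of

$$v^*=\min_{x\in\mathcal X}v_{\alpha_m}(x).$$

The objective level $\alpha_m$ may be very close to one. The other levels serve only to assist the search.

### 1.1 Motivation

Wang, Ng and Haskell (2019), hereafter WNH, link the $m$ quantile functions by an autoregressive co-kriging model and propose the eTSSO-QML algorithm. Their Theorem 5.4 states that its reported value tends to $v^*$ with probability one. This leaves three questions open.

First, the theorem gives no rate and no stopping rule. Second, it assumes that the noise covariance is known, and that every design point has at least $r_k$ runs by iteration $k$, where $r_k$ is nondecreasing and $\sum_k k/r_k<\infty$ (their Assumptions 5.1(iii) and 4.1). Third, the analysis begins by showing that the lower levels are eventually discarded. It therefore cannot say how much they help.

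We do not rely on their proof. Its density argument (their Appendix F.2) needs $s\phi(2M/s)+2M\Phi(2M/s)$ to vanish as $s\to0$, whereas the limit is $2M$.

### 1.2 Literature Review

The closest rate result for quantile optimization is that of Torossian, Garivier and Picheny (2019). After $T$ runs their StoROO algorithm has error $O((\log T/T)^{1/(2+d')})$, where $d'$ is a near-optimality dimension. It needs smoothness only around an optimum. However, it uses the objective level alone and does not fit higher-order local models. Picheny et al. (2022) develop Gaussian process methods for the same problem.

For mean responses with unknown Gaussian noise variances, Wang, Xia, Wang and Ng (2026) analyze expected improvement. Up to logarithms, they obtain the rate $T^{-1/2}$ for the Gaussian kernel and $T^{-(2\nu-d)/(4\nu+2d)}$ for the Matérn-$\nu$ kernel. Wang, Balakrishnan and Singh (2018) give local minimax rates for Hölder functions, also up to logarithms.

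Complexity measures that count near-optimal cells at each accuracy are developed for Lipschitz functions by Bachoc, Cesari and Gerchinovitz (2021), de Montbrun and Gerchinovitz (2024) and Zhao (2026). Our measure is a multi-level version of theirs. Multi-fidelity analyses such as Kandasamy et al. (2019) bound the *size* of the discrepancy between fidelities. Here the discrepancies may be large, the coefficients linking the levels are unknown, and every run carries information about all levels.

We borrow several ideas:

- The model is due to Kennedy and O'Hagan (2000), and our predictor has the recursive form of Le Gratiet and Garnier (2014).
- Pairing many runs with coarse grids and few runs with fine grids is the principle of multilevel Monte Carlo (Heinrich 2001).
- Sequential fixed-width quantile intervals go back to Farrell (1966).
- Avoiding a union bound by checking only decisive observations appears in Feige et al. (1994), Even-Dar, Mannor and Mansour (2002) and Karnin, Koren and Somekh (2013).
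- The lower bound uses the standard change of measure (see Kaufmann, Cappé and Garivier 2016).

### 1.3 Illustration & Contributions

Consider $L(x)=\mu(x)+\psi(x)\xi$, where $\mu$ is rough, $\psi$ is smooth and $\xi$ is heavy-tailed. A single-level method must estimate the tail quantile on a grid fine enough for $\mu$. Yet $\mu$ is fully visible in the median, and the tail quantile differs from the median by a smooth function. It is enough to estimate medians on the fine grid and tail quantiles on a coarse one. The lower level is thus most useful at fine resolution, and should be kept throughout the search.

We turn this observation into the Verified Multi-Level Quantile (VMLQ) algorithm and prove the following.

1. VMLQ converges almost surely without a known noise covariance and without WNH's replication condition. Under the autoregressive model it returns a certified solution for every loss distribution with unique quantiles.
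2. For regular noise we obtain almost sure rates. We also show that the minimax budget for accuracy $\varepsilon$ and confidence $1-\beta$ has exact order
$$\log\frac1\beta\,\sum_{l=1}^m\frac{\sigma_l^2}{\varepsilon^2}\max\Big\{1,\Big(\frac{B_l}{\varepsilon}\Big)^{d/s_l}\Big\}.\tag{1}$$
Here $\sigma_l^2$ measures the noise of level $l$, and $B_l,s_l$ describe the smoothness of its discrepancy. The constants do not deteriorate as $\alpha_m\to1$.
3. We prove a lower bound for individual simulators, valid even for procedures that are told the noise levels and the coefficients. VMLQ matches it up to a factor $\log\log(1/\varepsilon)$, and up to a constant when $\beta\le1/\log(1/\varepsilon)$.

These guarantees are for VMLQ. We claim no rate for eTSSO-QML itself, and we show that its replication condition rules out the optimal rate whenever $\min_l s_l<d$.

Section 2 states the model and Section 3 builds the estimators. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 works out two examples. Section 7 concludes. All proofs are in the appendices.

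## 2 Multi-Level Model Basics

Fix known weights $w_1,\dots,w_m>0$ with $w_m=1$, and write

$$V_l(x,u)=w_lv_u(x),\quad Z_l(x)=V_l(x,\alpha_l),\quad \Delta(x)=Z_m(x)-v^*,\quad \kappa_l=\alpha_l(1-\alpha_l).$$

Fix $\theta\in(0,1/2]$ such that the windows $\mathcal U_l=[\alpha_l-\theta\kappa_l,\alpha_l+\theta\kappa_l]$ are disjoint. For the levels $0.6,0.65,\dots,0.95,0.99$ used by WNH, $\theta=0.1$ works.

**Assumption 2.1 (unique quantiles).** For every $x$ and $l$, the map $u\mapsto v_u(x)$ is continuous at $\alpha_l$.

This follows from Assumption 3.1 of WNH. It requires neither a density nor any moment.

**Assumption 2.2 (autoregressive model).** For unknown $\rho_1,\dots,\rho_{m-1}\in[-1,1]$,

$$Z_1=\delta_1,\qquad Z_l=\rho_{l-1}Z_{l-1}+\delta_l\quad(2\le l\le m).$$

There are known $B_l,s_l>0$ such that, on every closed axis-parallel cube in $\mathcal X$ of side $h$, the function $\delta_l$ is uniformly within $B_lh^{s_l}$ of a polynomial of degree at most $q=\lceil\max_i s_i\rceil$ in each variable.

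By Taylor's theorem this covers Hölder-$s_l$ discrepancies. In particular it covers the reproducing kernel Hilbert space of the Gaussian kernel, for any choice of $s_l$. If the coefficients linking the unweighted quantiles are bounded by $\bar\rho_l$, the weights $w_l=\bar\rho_l\cdots\bar\rho_{m-1}$ give $|\rho_l|\le1$. The assumption makes $Z_m$ continuous, and we fix a minimizer $x^*$.

The last assumption is used only to count runs.

**Assumption 2.3 (regular noise).** There are unknown $A\ge1$ and $\sigma_1\le\dots\le\sigma_m$, with $\sigma_l\sqrt{\kappa_l}\ge1$, such that for all $x$, all $l$ and all $u<u'$ in $\mathcal U_l$,

$$\frac{\sigma_l}{A\sqrt{\kappa_l}}\le\frac{V_l(x,u')-V_l(x,u)}{u'-u}\le\frac{\sigma_l}{\sqrt{\kappa_l}}.$$

When a density exists, $\sigma_l^2/n$ is within a factor $A^2$ of the usual asymptotic variance of the level-$l$ sample quantile from $n$ runs. The ordering says that lower levels are less noisy. The condition $\sigma_l\sqrt{\kappa_l}\ge1$ is a choice of the unit of loss.

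Throughout, $c$ and $C$ denote positive constants depending only on $d,m,s_1,\dots,s_m,\theta$ and $A$. They do not otherwise depend on the levels or the simulator, and they do not depend on $B_l,\sigma_l,\varepsilon$ or $\beta$. We take $\varepsilon=2^{-J}$ with $J$ a positive integer, and $0<\beta\le1/8$.

## 3 Estimation for the Multi-Level Model

### 3.1 Estimation of Model Inputs

Write $\widehat V(u)$ for $w_l$ times the sample $u$-quantile of a given set of runs.

A **batch** for $Z_l(x)$ has an accuracy $t\le1$ and an integer nominal size $n$. For $r=1,2,\dots$, take $2^rn$ fresh runs at $x$ and put $\zeta_r=4r\sqrt{\kappa_l/(2^rn)}$. Stop as soon as $\alpha_l\pm\zeta_r\in(0,1)$ and the interval $[\widehat V(\alpha_l-\zeta_r),\widehat V(\alpha_l+\zeta_r)]$ has length at most $t$. The batch returns the midpoint.

Nominal sizes come from a **pilot**. For each $l$, take $\lceil64\log(12m/\beta)/(\theta^2\kappa_l)\rceil$ runs at $x=0$ and set

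$$g_l=\Big\lceil\max\Big\{1,\frac{[\widehat V(\alpha_l+\theta\kappa_l/2)-\widehat V(\alpha_l-\theta\kappa_l/2)]^2}{\theta^2\kappa_l}\Big\}\Big\rceil.$$

**Lemma 3.1.** *(i) Under Assumption 2.1, a batch ends almost surely, and its output is within $t$ of $Z_l(x)$ with probability at least $7/8$.*

*(ii) Under Assumption 2.3, the pilot uses at most $C\sigma_m^2\log(1/\beta)$ runs. With probability at least $1-\beta/3$, it gives $\sigma_l^2/(4A^2)\le g_l\le3\sigma_l^2$ for all $l$.*

*(iii) Under Assumption 2.3, if $n\ge\sigma_l^2/(4A^2t^2)$, the number $n'$ of runs in a batch satisfies $\mathbb E\exp(n'/(C_1n))\le e$ for a constant $C_1$.*

Part (i) is special to quantiles. No such distribution-free guarantee exists for means (Bahadur and Savage 1956).

### 3.2 A Verification Approach to Avoid the Union Bound

Making all model inputs accurate at once would cost a logarithmic factor. However, a prediction at one point depends on only a few inputs, and we verify only those.

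An *item* $v$ is a quantity $z_v$ that can be estimated by batches of accuracy $t$ and nominal size $n_v$. For a finite set of items, a *table* $y=(y_v)$ lists their current estimates. An item is *accurate* if $|y_v-z_v|\le t$. A *witness rule* assigns to each table a set $W(y)$ of at most $\omega$ items.

Given $\eta\le1/2$, put

$$b=\lceil3200\log(1/\eta)\rceil,\quad S=b\sum_vn_v,\quad\gamma_i=\frac{2^{-i/4}}{40},\quad\lambda_i=2\sum_{0\le r<i}\gamma_r<\frac13.$$

Stage $i\ge0$ of item $v$ consists of $2^ib$ fresh batches and has *nominal cost* $2^ibn_v$. Let $K_{v,i}$ be the closed interval between the sample quantiles of their outputs at levels $\frac12\pm(\lambda_i+\gamma_i)$. The last stage of $v$ is the least $i=i_v$ with $2^ibn_v\ge S$. The median of the stage-0 outputs is called the *basic estimate*.

**Procedure Verify.** Start from the table of basic estimates. While some item in $W(y)$ has not completed its last stage:

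1. Among such items, choose one whose next stage has the least nominal cost.
2. If that stage would take the total nominal cost above $15\omega S$, stop.
3. Otherwise perform the stage, and move $y_v$ to the nearest point of the new interval $K_{v,i}$.

**Lemma 3.2.** *Under Assumption 2.1, a basic estimate is accurate with probability at least $1-\eta$. Moreover, fix any set $U$ of at most $\omega$ items, which need not be known to the procedure. With probability at least $1-4\omega\eta$, all items in $U\cup W(y)$ are accurate in the final table $y$ of Verify.*

The intervals widen from stage to stage. As a result, an entry changes only after an unlikely sampling error, and little verification effort is wasted.

## 4 Verified Multi-Level Quantile (VMLQ) Algorithm

### 4.1 Algorithm Overview

Round $j$ works at accuracy $t=2^{-j}$. Table 1 lists the parameters.

**Table 1.** Parameters of VMLQ

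| Parameter | Definition |
|---|---|
| $h_{l,j}$ | Largest $h\in\{1,\frac12,\frac14,\dots\}$ with $B_lh^{s_l}\le2^{-j}$ |
| $\mathcal P_{l,j}$ | Partition of $\mathcal X$ into dyadic cubes of side $h_{l,j}$, half-open except at the boundary of $\mathcal X$ |
| $I_l$ | Degree-$q$ tensor interpolation on each cube of $\mathcal P_{l,j}$, at $(q+1)^d$ equispaced nodes of its closure |
| $\Lambda\ge1$ | Norm of this interpolation in the supremum norm, which depends only on $q,d$ |
| $\omega,\ a,\ \Gamma$ | $2m(q+1)^d,\quad 5^{m+1}\Lambda,\quad \max_l2^{d\lceil1/s_l\rceil}$ |
| $j_0,\ J'$ | $\lceil\log_2(5a)\rceil,\quad J+j_0$ |
| $\eta_j$ | $\beta/[300m\Gamma\omega(J'-j+1)^2]$ |

Each cube of $\mathcal P_{l,j}$ contains at most $\Gamma$ cubes of $\mathcal P_{l,j+1}$.

The algorithm maintains a promising region $\mathcal X_j$. A cube is *active* if it meets this region. Each node $z$ of each active cube of $\mathcal P_{l,j}$ contributes the item $Z_l(z)$ and, if $l>1$, the item $Z_{l-1}(z)$. Different cubes and partitions have separate items. An item at quantile level $i$ has nominal size $4^jg_i$. Every call to Verify uses fresh runs and $\eta=\eta_j$.

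> **Algorithm 1: VMLQ$(\varepsilon,\beta)$**
>
> 1. Run the pilot and set $\mathcal X_0=\mathcal X$.
> 2. For $j=0,\dots,J'$:
>    - **Modeling Update:** fit $\widehat\rho_1,\dots,\widehat\rho_{m-1}$.
>    - **Searching Stage:** find a point $x_j$ and a value $M_j$.
>    - **Screening Stage:** reduce $\mathcal X_j$ to $\mathcal X_{j+1}$.
> 3. Return $\widehat x=x_{J'}$ and $\widehat{\mathcal Y}=M_{J'}$.

### 4.2 Modeling Update in Each Round

For a table $y$, let $I_ly_i$ interpolate its estimates of $Z_i$ on the active cubes of $\mathcal P_{l,j}$. On $\mathcal X_j$ define

$$\widehat Z_1=I_1y_1,\qquad\widehat R_l=\widehat Z_{l-1}-I_ly_{l-1},\qquad\widehat Z_l=I_ly_l+\widehat\rho_{l-1}\widehat R_l.\tag{2}$$

At a point $x$, these functions use only the set $\mathcal S(x)$ of items of the $m$ cubes containing $x$. Note that $|\mathcal S(x)|\le\omega$. We call $x$ *clean* for $y$ if all these items are accurate.

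A *$t$-minimizer* is a point whose value is within $t$ of the infimum, and a $t$-maximizer is defined similarly. Our functions are piecewise polynomial, so we may take the first such point in a fixed enumeration of the rational points.

For $l=2,\dots,m$ in turn, run Verify with $W(y)=\mathcal S(z(y))$, where $z(y)$ is a $t$-maximizer of $|\widehat R_l|$ on $\mathcal X_j$. At the final point $z$, take a fresh basic estimate $Y$ of $Z_l(z)$ with nominal size $4^jg_l$. Choose

$$\widehat\rho_{l-1}\in\arg\min_{r\in[-1,1]}\big|Y-I_ly_l(z)-r\widehat R_l(z)\big|.\tag{3}$$

Each coefficient is thus fitted at the point where it matters most.

### 4.3 Searching Stage

Run Verify with $W(y)=\mathcal S(x(y))$, where $x(y)$ is a $t$-minimizer of $\widehat Z_m$ on $\mathcal X_j$. Let $x_j$ be the final point and $M_j=\widehat Z_m(x_j)$.

### 4.4 Screening Stage

Form one fresh table $y^0$ of basic estimates. For every $l$ and every active $Q\in\mathcal P_{l,j}$, run Verify on the items whose cubes are contained in $Q$. All other entries stay frozen at $y^0$. The witnesses are the unfrozen items of $\mathcal S(x_Q)$, where $x_Q$ is a $t$-minimizer of $\widehat Z_m$ on $\mathcal X_j\cap Q$ for the current table. Let $M_Q$ be the final value of $\widehat Z_m(x_Q)$.

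To obtain $\mathcal X_{j+1}$, remove from $\mathcal X_j$ every such $Q$ that does not contain $x_j$ and satisfies

$$M_Q>M_j+(2a+1)t.\tag{4}$$

### 4.5 Running without a Target Accuracy

Fix an equidistributed sequence $\bar x_1,\bar x_2,\dots$ in $\mathcal X$. In iteration $k=1,2,\dots$, run VMLQ$(2^{-k},\beta_k)$ afresh with $\beta_k=1/(8k^2)$. At its output point and at $\bar x_k$, take basic estimates of $Z_m$ with $t=2^{-k}$, $\eta=\beta_k$ and nominal size $4^kg_m$. The *score* of each point is its estimate plus $2^{-k}$.

Report the smallest score $\widehat{\mathcal Y}_k$ from iterations $\lceil k/2\rceil,\dots,k$, together with its point $\widehat x_k$. We call this *sequential VMLQ*.

## 5 VMLQ Convergence Analysis

Put $N_{l,0}=|\mathcal P_{l,0}|$. For $j\ge1$, let $N_{l,j}$ count the cubes of $\mathcal P_{l,j}$ that meet $\{\Delta\le2^{-j}\}$. The difficulty of the simulator at accuracy $2^{-j}$ is

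$$H_j=4^j\sum_{l=1}^m\sigma_l^2N_{l,j}.$$

The upper bound has three steps. First, the fitted model is accurate wherever its inputs are.

**Lemma 5.1.** *Let Assumptions 2.1 and 2.2 hold, and condition on the history before round $j$. With probability at least $1-5(m-1)\omega\eta_j$, the fitted coefficients satisfy $|\widehat Z_m(x)-Z_m(x)|\le at$ for every table and every $x\in\mathcal X_j$ that is clean for it.*

Second, a round keeps the optimum and removes most poor cubes. Let $\nu_{l,j}$ count the active cubes of $\mathcal P_{l,j}$, and let $N'_{l,j}$ count the cubes of $\mathcal P_{l,j}$ that meet $\{\Delta\le5a2^{-j}\}$.

**Lemma 5.2.** *In the setting of Lemma 5.1, suppose $x^*\in\mathcal X_j$. With probability at least $1-50m\Gamma\omega\eta_j$, we have $x^*\in\mathcal X_{j+1}$ and*

$$|M_j-v^*|\le(a+1)t,\qquad\Delta(x_j)\le(2a+1)t,\qquad\nu_{l,j+1}\le\Gamma N'_{l,j}+\nu_{l,j}/8\quad\text{for all }l.$$

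Third, we add up the rounds. Let $\tau$ be the total number of runs.

**Theorem 5.3.** *Under Assumptions 2.1 and 2.2, VMLQ$(\varepsilon,\beta)$ stops almost surely, and with probability at least $1-\beta$,*

$$|\widehat{\mathcal Y}-v^*|\le\varepsilon,\qquad\Delta(\widehat x)\le\varepsilon.\tag{5}$$

*If Assumption 2.3 also holds, then with probability at least $1-\beta$ we have both (5) and*

$$\tau\le C\sum_{j=0}^JH_j\log\frac{J-j+2}{\beta}.\tag{6}$$

This yields our strengthening of the convergence theorem of WNH.

**Theorem 5.4.** *Consider sequential VMLQ.*

*(i) If Assumption 2.1 holds and $Z_m$ is continuous, then $\widehat{\mathcal Y}_k\to v^*$ and $\Delta(\widehat x_k)\to0$ almost surely, whatever values of $B_l,s_l$ are supplied.*

*(ii) Let Assumptions 2.1–2.3 hold. Suppose that $N_{l,j}\le D_l2^{jd_l}$ for all $l$ and all large $j$, where $d_l\ge0$. Let $k$ be the last iteration completed within $T$ runs. Then almost surely, for all large $T$,*

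$$0\le\Delta(\widehat x_k)\le\widehat{\mathcal Y}_k-v^*\le C\max_l\Big(\frac{D_l\sigma_l^2\log\log T}{T}\Big)^{1/(2+d_l)}.$$

*One may always take $d_l=d/s_l$ and $D_l=2^dB_l^{d/s_l}$.*

We next show that the budget (6) is essentially necessary. The competing procedure may be randomized and adaptive, and may use the raw simulation outputs in any way.

**Theorem 5.5.** *Fix a simulator that satisfies Assumption 2.3, and Assumption 2.2 with $B_l/2$ in place of $B_l$ and with all $|\rho_l|\ge1/A$. Let $\mathcal C$ be the class of simulators that satisfy Assumption 2.2 with constants $B_l$ and the same coefficients, and Assumption 2.3 with constants $2\sigma_l$ and $4A$.*

*Suppose a procedure has $\mathbb P(\tau<\infty,\ |\widehat{\mathcal Y}-v^*|>\varepsilon)\le\beta$ on every member of $\mathcal C$. If $\mathbb P(\tau\le T)\ge1/2$ on the fixed simulator, then*

$$T\ge c\log\frac1\beta\sum_{j=j_1}^JH_j,\qquad j_1=\lceil\log_2(8A^m/\theta)\rceil.\tag{7}$$

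The terms with $j<j_1$ add up to at most $CH_0$, while $H_J\ge4^J\sigma_m^2$. They are therefore negligible for small $\varepsilon$. Writing $H=\sum_{j\le J}H_j$, the two bounds then read

$$cH\log(1/\beta)\qquad\text{and}\qquad CH\,[\log(1/\beta)+\log(J+2)].$$

They agree up to a constant when $\beta\le1/\log(1/\varepsilon)$. In the worst case they agree for all $\beta$.

**Corollary 5.6.** *Let $J\ge j_1$, and suppose some simulator satisfies Assumption 2.3 with constants $\sigma_l,A$. Consider all simulators that satisfy Assumption 2.2, and Assumption 2.3 with constants $2\sigma_l,4A$. Call $T$ sufficient if some procedure, on each of them, estimates $v^*$ to within $\varepsilon$ in at most $T$ runs with probability at least $1-\beta$.*

*(i) The least sufficient $T$ lies between $c$ and $C$ times (1), and VMLQ attains this order.*

*(ii) Fix an initial design size and a nondecreasing sequence $r_k$ with $\sum_kk/r_k<\infty$. Allow only procedures that add one design point per iteration, stop at the end of an iteration, and give every point at least $r_k$ runs by the end of iteration $k$. Then the least sufficient $T$ satisfies $T\varepsilon^{3d/s}\to\infty$ as $\varepsilon\to0$, where $s=\min_ls_l$.*

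For $s<d$, the budget in (ii) exceeds the optimal order $\varepsilon^{-2-d/s}$ by a power of $1/\varepsilon$.

## 6 Two Illustrating Examples

### 6.1 A Heavy-Tailed Loss

Let $L(x)=\mu(x)+\psi(x)\xi$, where $\mathbb P(\xi>z)=1/z$ for $z\ge1$. Let $\mu$ and $\psi$ lie in fixed Hölder balls of orders $s_1<s_2$ respectively, with $1\le\psi\le2$. Take $\alpha_1=1/2$, $\alpha_2=1-p$ with $p\le0.1$, $\theta=1/2$ and $w_1=1$. Then

$$Z_1=\mu+2\psi,\qquad Z_2=Z_1+(1/p-2)\psi,$$

so we may take $B_1\asymp1$ and $B_2\asymp1/p$.

On $\mathcal U_l$, the slope $\psi(x)(1-u)^{-2}$ lies between $\frac49(1-\alpha_l)^{-2}$ and $8(1-\alpha_l)^{-2}$. Assumption 2.3 therefore holds with $A=18$, $\sigma_1=16$ and $\sigma_2^2=64(1-p)p^{-3}$. The budget of VMLQ is at most of order

$$\big[\varepsilon^{-2-d/s_1}+p^{-3}\varepsilon^{-2}(p\varepsilon)^{-d/s_2}\big]\log(1/\beta).$$

Now consider any procedure whose guarantee rests only on regular noise and the $s_1$-smoothness of the objective. By Theorem 5.5 with $m=1$, it needs order $p^{-3}\varepsilon^{-2-d/s_1}\log(1/\beta)$ runs when $\mu$ and $\psi$ are constant. As $\varepsilon\to0$, the median thus reduces the worst-case budget by a factor of order $p^{-3}$.

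### 6.2 A Nondegenerate Optimum

Suppose that $\Delta(x)$ is at least a positive multiple of the squared distance to a finite set of minimizers. Then $\{\Delta\le2^{-j}\}$ lies in a fixed number of balls of radius $O(2^{-j/2})$. Theorem 5.4 applies with $d_l=d\max\{0,1/s_l-1/2\}$.

If every $s_l\ge2$, the error is almost surely $O(\sqrt{\log\log T/T})$. This is the order of the law of the iterated logarithm for a sample quantile that spends all $T$ runs at a known minimizer.

## 7 Conclusion

We have replaced a qualitative convergence statement for multi-level quantile optimization by matching upper and lower bounds on the simulation budget. Neither the noise levels nor the autoregressive coefficients need to be known, and not knowing them costs only a constant factor in the minimax budget.

Some limitations remain. The rates require known smoothness bounds. The bounds for individual simulators can differ by an iterated logarithm. The constants are conservative and grow exponentially with $m$, and we have not tested the algorithm numerically. Whether an expected improvement search can attain (1) is left open.

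## Appendix A Proof of Lemma 3.1

Represent the runs as $v_{U_i}(x)$ with independent uniform variables $U_i$. Then $\widehat V(u)=V_l(x,\widehat U(u))$, where $\widehat U$ is the uniform sample quantile. We drop the subscript $l$.

**(i)** If the interval of attempt $r$ misses $Z(x)$, the empirical distribution function of the uniforms at $\alpha$ deviates from $\alpha$ by at least $\zeta_r$. By Chebyshev's inequality this has probability at most $1/(16r^2)$. These bounds sum to less than $1/8$.

Hoeffding's inequality and the Borel–Cantelli lemma give $\widehat U(\alpha\pm\zeta_r)\to\alpha$ almost surely. By Assumption 2.1 the interval lengths tend to zero, so the batch ends.

**(ii)** On the window $\mathcal U$ we have $u(1-u)\le3\kappa/2$. If $u\pm\gamma\in\mathcal U$, Bernstein's inequality for a sample of size $N$ gives

$$\mathbb P(|\widehat U(u)-u|>\gamma)\le2\exp(-N\gamma^2/(4\kappa)).\tag{A.1}$$

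Apply this with $u=\alpha\pm\theta\kappa/2$ and $\gamma=\theta\kappa/4$. Except with probability $\beta/(3m)$, both uniform quantiles lie in $\mathcal U$ and their difference is in $[\theta\kappa/2,3\theta\kappa/2]$. The fraction defining $g$ then lies in $[\sigma^2/(4A^2),9\sigma^2/4]$. Both claims follow from $\sigma^2\ge1/\kappa\ge4$.

**(iii)** Put $\zeta=\theta t\sqrt\kappa/\sigma\le\theta\kappa$. Since $\zeta_r\le8Ar2^{-r/2}t\sqrt\kappa/\sigma$, we have $\zeta_r\le\zeta/2$ for all $r\ge r_0(A,\theta)$.

For such $r$, apply (A.1) with $\gamma=\zeta/2$. Both $\widehat U(\alpha\pm\zeta_r)$ lie in $[\alpha-\zeta,\alpha+\zeta]$, except with probability $4\exp(-2^r\theta^2/(64A^2))$. In that case the interval has length at most $2\theta t\le t$. Hence

$$\mathbb P(n'>2^{r+1}n)\le4\exp(-c2^r)\qquad(r\ge r_0).$$

Thus $n'/n$ has an exponential tail with constants depending only on $A,\theta$, which proves the claim. ∎

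## Appendix B Proof of Lemma 3.2

Imagine that all stages are generated in advance. Let $G_v$ be the distribution function of a batch output for item $v$. Call stage $(v,i)$ *good* if its empirical distribution function is uniformly within $\gamma_i$ of $G_v$, and *bad* otherwise.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\mathbb P(\|\widehat G-G\|_\infty>\gamma)\le2e^{-2N\gamma^2}$ for $N$ independent draws from $G$. Hence

$$\mathbb P((v,i)\text{ is bad})\le2\eta^{4\cdot2^{i/2}}\le\eta4^{-i},\tag{B.1}$$

where we used $4\cdot2^{i/2}\ge2i+2$ and $\eta\le1/2$.

Write $K_v(\lambda)=[G_v^{-1}(\frac12-\lambda),G_v^{-1}(\frac12+\lambda)]$. At a good stage,

$$K_v(\lambda_i)\subset K_{v,i}\subset K_v(\lambda_{i+1})\subset[z_v-t,z_v+t].$$

The last inclusion follows from Lemma 3.1(i) and $\lambda_{i+1}<1/3$.

The entry $y_v$ always lies in the interval of its latest stage. So it is accurate whenever that stage is good, which proves the claim about basic estimates. Also, $y_v$ can change at stage $i\ge1$ only if $(v,i-1)$ or $(v,i)$ is bad. Define

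$$\Xi=\sum_v\sum_{i=1}^{i_v}2^ibn_v\,\mathbf 1\{(v,i-1)\text{ or }(v,i)\text{ is bad}\}.$$

By (B.1), $\mathbb E\Xi\le5\eta S$. Therefore $\mathbb P(\Xi>5S)\le\eta$.

Consider the procedure without its cost cap. Cut the sequence of stages performed in the loop after each stage that changes $y$. Within each resulting block, the witness set is fixed and the stage costs are nondecreasing. The costs for any one item double from stage to stage. A block therefore costs at most $2\omega$ times its final stage.

The blocks that end in a change cost at most $2\omega\Xi$ in total. At most one block does not end in a change. It costs at most $4\omega S$, because no stage costs more than $2S$. On $\{\Xi\le5S\}$, the total nominal cost is thus at most

$$S+10\omega S+4\omega S\le15\omega S.$$

On this event the cap never intervenes, and every item of the final witness set has completed its last stage.

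The probability that any last stage is bad is at most $\eta\sum_v4^{-i_v}\le\eta\sum_v(bn_v/S)^2\le\eta$. The probability that any stage of an item in $U$ is bad is at most $4\omega\eta/3$. The three failure probabilities sum to at most $4\omega\eta$. ∎

## Appendix C Proof of Lemma 5.1

Interpolation reproduces the polynomials in Assumption 2.2, so $|\delta_l-I_l\delta_l|\le(1+\Lambda)t$. For $l\ge2$ put $R_l=Z_{l-1}-I_lZ_{l-1}$. Then

$$Z_l=I_lZ_l+\rho_{l-1}R_l+(\delta_l-I_l\delta_l).\tag{C.1}$$

Let $a_l=(5^{l+1}-5)\Lambda$, so that $a_l=5a_{l-1}+20\Lambda$ and $a_m\le a$. We show by induction that $|\widehat Z_l-Z_l|\le a_lt$ at the clean points of every table. For $l=1$ the error is at most $(2\Lambda+1)t\le a_1t$.

Assume the claim for $l-1$, and put $E=a_{l-1}+\Lambda$. By (2), $|\widehat R_l-R_l|\le Et$ at clean points. Let $\bar R=\sup_{\mathcal X_j}|R_l|$ and fix $x^\circ\in\mathcal X_j$ with $|R_l(x^\circ)|\ge\bar R-t$.

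Apply Lemma 3.2 with $U=\mathcal S(x^\circ)$. Except with probability $(4\omega+1)\eta_j\le5\omega\eta_j$, both $x^\circ$ and the selected point $z$ are clean, and $Y$ is accurate. Then

$$|\widehat R_l(z)|\ge|\widehat R_l(x^\circ)|-t\ge\bar R-(E+2)t.$$

By (C.1), the criterion in (3) is at most $(E+2\Lambda+2)t$ at $r=\rho_{l-1}$. The same bound holds at its minimizer, so

$$|\widehat\rho_{l-1}-\rho_{l-1}|\,|\widehat R_l(z)|\le2(E+2\Lambda+2)t.$$

Since $|\widehat\rho_{l-1}-\rho_{l-1}|\le2$, the last two displays give

$$|\widehat\rho_{l-1}-\rho_{l-1}|\,\bar R\le(4E+4\Lambda+8)t.$$

This inequality no longer involves a table. At a clean point of any table, subtracting (C.1) from (2) now yields

$$|\widehat Z_l-Z_l|\le[\Lambda+E+(4E+4\Lambda+8)+(1+\Lambda)]t=(5a_{l-1}+11\Lambda+9)t\le a_lt.$$

A union bound over $l=2,\dots,m$ completes the proof. ∎

## Appendix D Proof of Lemma 5.2

We intersect four events.

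1. The conclusion of Lemma 5.1 holds.
2. In the Searching Stage, $x_j$ and $x^*$ are clean. By Lemma 3.2 this fails with probability at most $4\omega\eta_j$.
3. In each of the $m$ screening calls with $x^*\in Q$, the point $x^*$ is clean.
4. For each $l$, at most $\nu_{l,j}/(8\Gamma)$ active cubes $Q\in\mathcal P_{l,j}$ end with a point $x_Q$ that is not clean.

To bound the last two, fix a screening call $Q$. Dyadic cubes are nested or disjoint. So the only frozen items relevant to points of $Q$ belong to cubes strictly containing $Q$, and these form a fixed set of at most $\omega$ items. They are all accurate except with probability $\omega\eta_j$.

Now apply Lemma 3.2 conditionally on $y^0$. Except with total probability $5\omega\eta_j$, the point $x_Q$ is clean, and so is $x^*$ if it lies in $Q$. Event 3 therefore fails with probability at most $5m\omega\eta_j$. By Markov's inequality, event 4 fails with probability at most $40m\Gamma\omega\eta_j$. The four failure probabilities sum to at most $50m\Gamma\omega\eta_j$.

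On the intersection,

$$v^*-at\le Z_m(x_j)-at\le M_j\le\widehat Z_m(x^*)+t\le v^*+(a+1)t.$$

This gives the bounds on $M_j$ and $\Delta(x_j)$. If $x^*\in Q$, then likewise $M_Q\le v^*+(a+1)t\le M_j+(2a+1)t$. Hence (4) fails and $x^*\in\mathcal X_{j+1}$.

Finally, let $Q$ be an active cube that is not removed and whose point $x_Q$ is clean. Either $Q$ contains $x_j$, or

$$Z_m(x_Q)\le M_Q+at\le v^*+(4a+2)t.$$

In both cases $Q$ meets $\{\Delta\le5at\}$. So at most $N'_{l,j}+\nu_{l,j}/(8\Gamma)$ cubes of $\mathcal P_{l,j}$ meet $\mathcal X_{j+1}$. Each contains at most $\Gamma$ cubes of the next partition. ∎

## Appendix E Proof of Theorem 5.3

### E.1 Correctness

The algorithm performs finitely many batches, so it stops by Lemma 3.1(i). Whatever the pilot returns, the conclusions of Lemma 5.2 hold in all rounds except with probability $\sum_j50m\Gamma\omega\eta_j<\beta/3$. In the last round $t\le\varepsilon/(5a)$, and (5) follows.

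### E.2 Nominal Cost

Suppose in addition that the pilot succeeds in the sense of Lemma 3.1(ii). In one round, each item takes part in at most $2m$ calls to Verify and in the table $y^0$. There are also $m-1$ basic estimates for (3). By the cost cap and the ordering of the $\sigma_l$, round $j$ has nominal cost at most

$$C\varphi_j\sum_l\sigma_l^2\nu_{l,j},\qquad\text{where }\varphi_j=4^j\log(1/\eta_j).$$

Since $\varphi_{j+1}\le4\varphi_j$, Lemma 5.2 gives

$$\varphi_{j+1}\nu_{l,j+1}\le4\Gamma\varphi_jN'_{l,j}+\tfrac12\varphi_j\nu_{l,j}.$$

Summing over $j<J'$ and rearranging,

$$\sum_{j=0}^{J'}\varphi_j\nu_{l,j}\le2\varphi_0N_{l,0}+8\Gamma\sum_{j=0}^{J'}\varphi_jN'_{l,j}.$$

Put $i=\max\{j-j_0,0\}$. We claim that $N'_{l,j}\le\Gamma^{j_0}N_{l,i}$. For $i\ge1$ this follows from $5a2^{-j}\le2^{-i}$. For $i=0$ it holds because $N_{l,0}$ counts all cubes.

Also $\varphi_j\le C4^i\log((J-i+2)/\beta)$, and each $i$ arises from at most $j_0+1$ values of $j$. The total nominal cost therefore obeys the bound in (6).

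### E.3 Actual Cost

Condition on a successful pilot. Let $n_p$ and $n'_p$ be the nominal size and the number of runs of the $p$th batch. Each $n_p$ is determined by the past, satisfies the condition of Lemma 3.1(iii), and is at most $\bar n=3\sigma_m^24^{J'}\le CH_J$.

By Jensen's inequality, $\mathbb E[\exp(n'_p/(C_1\bar n))\mid\text{past}]\le\exp(n_p/\bar n)$. Therefore

$$\exp\Big(\sum_{p\le r}\frac{n'_p-C_1n_p}{C_1\bar n}\Big),\qquad r\ge0,$$

is a nonnegative supermartingale. By its maximal inequality, with probability at least $1-\beta/3$,

$$\sum_pn'_p\le C_1\sum_pn_p+C_1\bar n\log(3/\beta).\tag{E.1}$$

Adding the runs of the pilot proves (6). The total failure probability is at most $\beta$. ∎

## Appendix F Proof of Theorem 5.4

**(i)** Every iteration ends under Assumption 2.1 alone. Since $\sum_k\beta_k<\infty$, Lemma 3.2 and the Borel–Cantelli lemma show that almost surely, for all large $i$, each point $x$ scored in iteration $i$ has score in $[Z_m(x),Z_m(x)+2^{1-i}]$. For all large $k$ it follows that

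$$v^*\le Z_m(\widehat x_k)\le\widehat{\mathcal Y}_k\le\min_{k/2\le i\le k}Z_m(\bar x_i)+2^{1-k/2}.$$

By equidistribution, any neighborhood of a minimizer contains some $\bar x_i$ with $k/2\le i\le k$ once $k$ is large. By continuity, the right side tends to $v^*$.

**(ii)** By Theorem 5.3 and the Borel–Cantelli lemma, (5) and (6) hold in all late iterations. The output of iteration $k$ then has score at most $v^*+3\cdot2^{-k}$. Hence $\widehat{\mathcal Y}_k-v^*\le3\cdot2^{-k}$.

The argument for (E.1) also applies to the two scoring estimates. Almost surely, they use at most $CH_k\log k$ runs for all large $k$. Insert $N_{l,j}\le D_l2^{jd_l}$ into (6) and sum the geometric series, first over rounds and then over iterations. The finitely many exceptional rounds and iterations contribute lower-order terms. So the number $T_k$ of runs through iteration $k$ satisfies, for all large $k$,

$$T_{k+1}\le C\log k\sum_lD_l\sigma_l^22^{k(2+d_l)}.$$

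Let $T_k\le T<T_{k+1}$. Since $T_k\ge4^k$, we have $\log k\le\log\log T$. Therefore $T\le CD_l\sigma_l^22^{k(2+d_l)}\log\log T$ for some $l$. Solving for $2^{-k}$ gives the rate.

The last assertion follows from the definition of $h_{l,j}$, which gives

$$\max\{1,(B_l2^j)^{d/s_l}\}\le|\mathcal P_{l,j}|\le\max\{1,2^d(B_l2^j)^{d/s_l}\}.\tag{F.1}$$

∎

## Appendix G Proof of Theorem 5.5

Fix $l$. Consider all pairs $(j,Q)$ with $j_1\le j\le J$, where $Q\in\mathcal P_{l,j}$ contains a point $z$ with $\Delta(z)\le t=2^{-j}$. Fix one such $z$ for each pair, and write $h=h_{l,j}$. The *box* of the pair is $z+[-Rh,Rh]^d$, with a constant $R\ge1$ chosen below.

For each pair we construct a member of $\mathcal C$ that agrees with the fixed simulator outside the box and has a smaller optimal value.

### G.1 Perturbing the Quantile Functions

Let $\chi$ be smooth and supported in $[-1,1]^d$, with $0\le\chi\le1=\chi(0)$. Put $f(x)=4t\chi((x-z)/(Rh))$ if $h<1$, and $f\equiv4t$ on $\mathcal X$ if $h=1$. Define

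$$Z'_i=Z_i\quad(i<l),\qquad Z'_i=Z_i-\frac{f}{\rho_i\cdots\rho_{m-1}}\quad(i\ge l),$$

where an empty product equals one. These functions follow the autoregression with the same coefficients. Only the $l$th discrepancy changes, and it changes by $f$ times a number of modulus at most $A^{m-1}$.

If $h=1$, the change is constant and does not affect the smoothness condition. If $h<1$, maximality of $h$ gives $t<B_l(2h)^{s_l}$. On a cube of side $h'$, either the degree-$q$ Taylor polynomial or the zero polynomial approximates $f$ to within

$$Ct\min\{1,(h'/(Rh))^{q+1}\}\le Ct(h'/(Rh))^{s_l}\le CR^{-s_l}B_l(h')^{s_l}.$$

Choose $R$ so that $A^{m-1}CR^{-s_l}\le1/2$. Then the $Z'_i$ satisfy Assumption 2.2. Moreover,

$$\min Z'_m\le Z_m(z)-4t\le v^*-3\varepsilon.\tag{G.1}$$

### G.2 Realizing the Perturbation by a Simulator

We have $|Z'_i-Z_i|\le4A^{m-1}t$ and $t\le\theta/(8A^m)$. By Assumption 2.3, there is a unique $e_i=e_i(x)$ with $\alpha_i+e_i\in\mathcal U_i$ and $V_i(x,\alpha_i+e_i)=Z'_i(x)$. It satisfies

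$$|e_i|\le4A^mt\sqrt{\kappa_i}/\sigma_i\le\theta\kappa_i/2.$$

It vanishes if $i<l$ or if $x$ is outside the box.

Let $\Psi_x:[0,1]\to[0,1]$ be the continuous map that is the identity outside the windows, sends $\alpha_i$ to $\alpha_i+e_i$, and is linear on each half of each window. It maps each window onto itself, and its slopes lie in $[1/2,3/2]$.

Define $L'(x)=v_{\Psi_x(U)}(x)$ with $U$ uniform. Its quantile function is $u\mapsto v_{\Psi_x(u)}(x)$. Its weighted quantiles are thus the $Z'_i$, and it satisfies Assumption 2.3 with constants $2\sigma_i,4A$. So $L'\in\mathcal C$.

By data processing, $\log r\le r-1$ and $\int_0^1\Psi'_x=1$,

$$\mathrm{KL}(L(x)\,\|\,L'(x))\le\int_0^1\Psi'_x\log\Psi'_x\le\int_0^1(\Psi'_x-1)^2=\sum_{i\ge l}\frac{2e_i^2}{\theta\kappa_i}\le\frac{Ct^2}{\sigma_l^2}.\tag{G.2}$$

The divergence is zero outside the box.

### G.3 Counting Runs

Let $\mathcal E=\{\tau\le T,\ |\widehat{\mathcal Y}-v^*|\le\varepsilon\}$, where $v^*$ refers to the fixed simulator. This event has probability at least $1/2-\beta\ge3/8$ under $L$. By (G.1), it has probability at most $\beta$ under $L'$.

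Let $n_{j,Q}$ be the number of runs in the box among the first $\min\{\tau,\lfloor T\rfloor\}$ runs. The chain rule for divergence, (G.2) and data processing give

$$\frac{Ct^2}{\sigma_l^2}\,\mathbb E\,n_{j,Q}\ge\mathrm{KL}\big(\mathrm{Bernoulli}(3/8)\,\|\,\mathrm{Bernoulli}(\beta)\big)\ge c\log\frac1\beta,\tag{G.3}$$

where the expectation is under $L$.

Go through the pairs in order of nonincreasing $j$. Select a pair whenever its box is disjoint from all boxes selected so far. Assign each selected pair to itself. Assign each other pair $(j',Q')$ to a previously selected pair $(j,Q)$ whose box it meets.

In every assignment $j'\le j$, and the two centers are within $2Rh_{l,j'}$ in the supremum norm. So each selected pair receives at most $(4R+2)^d$ pairs for each $j'\le j$. Since $\sum_{j'\le j}4^{j'}\le\frac43\,4^j$,

$$\sum_{j=j_1}^J4^jN_{l,j}\le C\sum_{(j,Q)\text{ selected}}4^j.$$

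The selected boxes are disjoint, so their counts $n_{j,Q}$ add up to at most $T$. Summing (G.3) over them gives

$$T\ge c\,\sigma_l^2\log\frac1\beta\sum_{j=j_1}^J4^jN_{l,j}.$$

Averaging over $l$ proves (7). ∎

## Appendix H Proof of Corollary 5.6

**(i)** For the upper bound, use $N_{l,j}\le|\mathcal P_{l,J}|$ in (6). Then apply (F.1) and $\sum_{r\ge0}4^{-r}\log((r+2)/\beta)\le C\log(1/\beta)$.

For the lower bound, take a simulator satisfying Assumption 2.3 with constants $\sigma_l,A$, and give every $x$ the loss distribution of $x=0$. All $Z_l$ are then constant. The conditions of Theorem 5.5 hold with $\rho_l=1$, and $N_{l,J}=|\mathcal P_{l,J}|$. The term $j=J$ of (7), together with (F.1), gives (1).

**(ii)** Use the same simulator and a level $l$ with $s_l=s$. The selection in Appendix G.3, restricted to $j=J$, gives $K\ge c(B_l/\varepsilon)^{d/s}$ disjoint boxes.

For each box, the event that $\mathcal E$ occurs and the box is never sampled has the same probability under $L$ and $L'$. This probability is at most $\beta$. So with probability at least $3/8-\beta\ge1/4$, the procedure stops within $T$ runs and samples the box.

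Summing over boxes shows that, with positive probability, the procedure stops within $T$ runs after visiting at least $K/4$ distinct points. If the initial design has $n_0$ points, then $T\ge kr_k$ for some $k\ge K/4-n_0$. Finally,

$$\frac{k^2}{4r_k}\le\sum_{k/2\le i\le k}\frac{i}{r_i}\longrightarrow0.$$

Hence $T/K^3\to\infty$ as $\varepsilon\to0$. ∎
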